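# FedSMU Revisited: A Two-Line Proof of the Convergence Bound through Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSMU is a federated learning (FL) algorithm in which clients upload only the signs of their momentum-averaged updates. Its main theorem (Lu et al., 2025, Theorem 4.4) bounds the average $\ell_1$ norm of the gradient by a sum of eight terms. The original proof takes several pages and assumes an ordering $\beta_1\le\beta_2$ of the momentum parameters, which the statement omits. In this paper, we observe that under this ordering one of the eight terms already exceeds every possible gradient norm. This gives a two-line proof of the same inequality, with the same constants and fewer hypotheses. We also show that the omitted condition cannot simply be dropped: with $\beta_2$ unrestricted, the inequality is false. The $\mathcal O(1/\sqrt T)$ rate inferred from it is false as well. Finally, we prove a corrected bound that holds for all momentum parameters.

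## 1 Introduction

Federated learning trains a shared model on data that remain with the clients (McMahan et al., 2017). To reduce communication, FedSMU (Lu et al., 2025) divides the Lion optimizer (Chen et al., 2023) between the clients and the server, so that an upload costs one bit per coordinate. Its main theorem is an inequality $\Psi\le B$, where $\Psi$ is the average gradient norm over $T$ rounds and $B$ is the expression in Eq. (4) below. Two features of this theorem matter for any new proof.

- **Momentum ordering.** The statement puts no condition on $\beta_2$. The proof explicitly assumes $\beta_1\le\beta_2$, just before its Eq. (13).

- **Dependence on the horizon.** The proof obtains $B$ by setting $1-\beta_1=1/\sqrt T$. Together with the ordering, this forces $1/(1-\beta_2)\ge\sqrt T$, so that factor cannot be treated as a constant.

These two facts make an analysis of the iterates unnecessary. We make three contributions.

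- We prove $\Psi\le B$ in two lines whenever $(1-\beta_2)\sqrt T\le3$. This includes every case covered by the original proof, where we obtain the stronger bound $\Psi\le B/3$ (Theorem 4.4).

- We show that the threshold $3$ cannot be replaced by any larger constant. In particular, the statement read literally, with $\beta_2$ free, has no proof. We also give an instance on which FedSMU does not converge for any momentum parameters (Section 5).

- For unrestricted momentum parameters, we prove the inequality with explicit corrections for weight decay, heterogeneity, local drift and noise (Theorem 4.7).

The first item is the simplified proof, and it does not depend on the other two.

## 2 Related Works

**Analyses of Lion-Type Methods.** The only earlier proof of the FedSMU bound that we know of is the original one. It combines a descent inequality, a local-drift lemma adapted from Sun et al. (2023), a recursion for the momentum error and a variance estimate. Dong et al. (2024) and Jiang & Zhang (2025) prove $\mathcal O(T^{-1/4})$ rates for centralized Lion. The latter also treat distributed variants that aggregate full-precision momenta or randomized signs. Distributed Lion (Liu et al., 2024) and FedLion (Tang & Chang, 2024) are analyzed under additional assumptions on sign bias or heterogeneity. Our proof of Theorem 4.4 uses none of these analyses. The supplementary Theorem 4.7 follows the standard approach, combining the sign-error estimate of Bernstein et al. (2018) and Sun et al. (2023) with momentum unrolling as in Cutkosky & Mehta (2020).

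**Limits of Sign-Based Methods.** Karimireddy et al. (2019) give counterexamples for signSGD, and Chen et al. (2020) show that voting on signs can fail under heterogeneous data. Cancellation between two clients also appears in Tang et al. (2024). Chen et al. (2024) show that weight decay turns Lion into a method for a box-constrained problem. Our examples apply these known mechanisms to FedSMU. Closest in spirit to our main observation, Smirnova & Kravatskiy (2026) point out that a bound for SignMuon holds on a divergent instance because its residual term exceeds the quantity being bounded.

## 3 Proposed Approach

### 3.1 Notations and Preliminaries

The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_\xi[F_i(x,\xi)]$ and $\min f$ is finite. Stochastic gradients are unbiased and use fresh samples. We write $\|\cdot\|$ for the Euclidean norm.

Table 1: Notation.

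| Symbol | Meaning |
|---|---|
| $T,\ K$ | numbers of rounds and of local steps |
| $\eta,\gamma_1>0$ | client and server step sizes |
| $\gamma_2\ge0$ | weight decay |
| $\beta_1,\beta_2\in[0,1)$ | momentum parameters |
| $\mathcal N_t$ | the $n$ clients active in round $t$ |
| $\tau_{\max}$ | longest gap between a client's participations, starting from round $0$ |

FedSMU starts from $x_1=x_0$ and $m_0^i=0$. In round $t$, each client $i\in\mathcal N_t$ sets $y^i_{t,0}=x_t$ and computes

$$
\begin{aligned}
y^i_{t,k+1}&=y^i_{t,k}-\eta\nabla F_i(y^i_{t,k},\xi^i_{t,k})\quad(0\le k<K),& g_t^i&=y^i_{t,K}-x_t,\\
u_t^i&=\operatorname{sign}\big(\beta_1m^i_{t-1}+(1-\beta_1)g^i_t\big),& m^i_t&=\beta_2m^i_{t-1}+(1-\beta_2)g^i_t.
\end{aligned}\tag{1}
$$

Inactive clients keep their momentum. The server then sets

$$
x_{t+1}=x_t+\gamma_1\Big(\frac1n\sum_{i\in\mathcal N_t}u^i_t-\gamma_2x_t\Big).\tag{2}
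$$

### 3.2 Revisiting the Bound

Define

$$
\Psi=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1,\qquad \phi=\frac1G\sum_{i=1}^m\|\nabla F_i(x_0)\|,\qquad\theta=(1-\beta_2)\sqrt T.\tag{3}
$$

With the constants $L,\sigma_l,G$ of Section 4, the bound of Lu et al. is

$$
\begin{aligned}
B={}&\frac{L(f(x_0)-\min f)}{\sqrt T}+\frac{3\sqrt dG\phi}{nT(1-\beta_2)}+\frac{6d\tau_{\max}}{(1-\beta_2)\sqrt T}+\frac{3\sqrt dG\eta(1+\beta_2)}{(1-\beta_2)L\sqrt T}\\
&+\boxed{\frac{3\sqrt dG}{(1-\beta_2)\sqrt T}}+\frac{6\sqrt d\eta}{\sqrt T}\sqrt{\frac{1-\beta_2}{1+\beta_2}\big(2\sigma_l^2+4K\sigma_l^2+4KG^2\big)}+\frac{6dG}{L\sqrt T}+\frac{2d}{\sqrt T}.
\end{aligned}\tag{4}
$$

They derive it for the parameters

$$
0<\eta\le\frac1{4LK},\qquad\gamma_1=\frac1{L\sqrt T},\qquad1-\beta_1=\frac1{\sqrt T},\tag{5}
$$

assuming in the course of the proof that $\beta_1\le\beta_2$ and $\|\gamma_2x_t\|_\infty\le1$. Our approach is to compare $\Psi$ with the boxed term alone.

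## 4 Theoretical Results on Convergence

We recall the three assumptions of Lu et al. Each is imposed for all clients $i$ and all $x,y\in\mathbb R^d$.

**Assumption 4.1** (Lipschitz Gradient). $\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|$.

**Assumption 4.2** (Bounded Variance). $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_l^2$.

**Assumption 4.3** (Bounded Gradients). $\|\nabla F_i(x,\xi)\|\le G$.

**Theorem 4.4.** *Under Assumption 4.3, for any $L>0$, any $\sigma_l\ge0$ and any parameters of the algorithm,*

$$\Psi\le\frac\theta3\,B.$$

*In particular, $\Psi\le B$ whenever $(1-\beta_2)\sqrt T\le3$. Under Eq. (5) and $\beta_1\le\beta_2$, we have $\Psi\le B/3$.*

*Proof.* Since $\nabla f(x)$ is an average of vectors of norm at most $G$, Cauchy–Schwarz gives $\|\nabla f(x)\|_1\le\sqrt dG$ for every $x$. All terms of $B$ are nonnegative and the boxed one is $3\sqrt dG/\theta$, so

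$$\Psi\le\sqrt dG\le\frac\theta3\,B.$$

Under Eq. (5) and $\beta_1\le\beta_2$, we have $\theta\le(1-\beta_1)\sqrt T=1$. ∎

*Remark 4.5.* The original statement writes the last two conditions of Eq. (5) in $\mathcal O$-notation, and its proof sets both constants to one. Nothing is lost for other constants: if $1-\beta_1\le c/\sqrt T$ and $\beta_1\le\beta_2$, then $\Psi\le(c/3)B$ for every $\gamma_1$. The bound for general parameters in Lu et al., their Eq. (18), follows in the same way. Its terms are nonnegative, and one of them is $3\sqrt dG(1-\beta_1)/(1-\beta_2)\ge3\sqrt dG$.

*Remark 4.6.* The proof applies to an arbitrary sequence $(x_t)$. Thus, under the hypotheses of its original proof, the inequality is true but implies no convergence, since $B\ge3\sqrt dG$ for every $T$. Keeping $\beta_2$ fixed does make $B$ decay, but Section 5 shows that the inequality then fails.

The following replacement holds for all momentum parameters.

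**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold, fix the participation schedule, and suppose that $\|\gamma_2x_t\|_\infty\le\rho\le1$ for all $t\le T$. Put $\zeta=\sup_{i,x}\|\nabla F_i(x)-\nabla f(x)\|_1$. Then*

$$
(1-\rho)\Psi\le\frac{f(x_0)-\min f}{\gamma_1T}+\frac{2\sqrt dG\phi}{nT(1-\beta_2)}+\frac{4dL\gamma_1\tau_{\max}}{1-\beta_2}+2dL\gamma_1+R,\tag{6}
$$

*where*

$$
R=2\zeta+\sqrt dLG\eta(K-1)+2\sigma_l\sqrt{\frac{d\,[(1-\beta_1)^2+1-\beta_2]}K}.
$$

*In particular, $(1-\rho)\Psi\le B+R$ when $\gamma_1=1/(L\sqrt T)$.*

*Proof.* The argument is given in Appendix A. ∎

*Remark 4.8.* For a random schedule independent of the samples, conditioning gives Eq. (6) with $\mathbb E[\tau_{\max}]$ in place of $\tau_{\max}$. To obtain rates, suppose that $\zeta=0$, that $\rho<1$ is fixed, that $\tau_{\max}$ is bounded, and that $\eta(K-1)=\mathcal O(T^{-1/2})$. With exact gradients, fixed $\beta_2$ and $\gamma_1=1/(L\sqrt T)$, Eq. (6) gives $\Psi=\mathcal O(T^{-1/2})$. With noisy gradients, $\beta_1=\beta_2=1-T^{-1/2}$ and $\gamma_1=T^{-3/4}/L$, it gives $\Psi=\mathcal O(T^{-1/4})$, the known order in $T$ for Lion.

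## 5 Counterexamples

### 5.1 Setup

Take $d=1$, $m=n=2$, exact gradients, any $K\ge1$ and $0<\eta\le1/(4LK)$. For $L\ge1$ and $0<|a|\le1$, let

$$F_1(x)=-L\sin(x-x_0),\qquad F_2(x)=aF_1(x).$$

Assumptions 4.1–4.3 hold with $G=L$ and $\sigma_l=0$. Moreover, $\tau_{\max}=1$, $\phi\le2$, and

$$f(x_0)-\min f=|f'(x_0)|=\tfrac{1+a}2L\le L.$$

For $\theta\ge3$, bounding the eight terms of Eq. (4) in order gives

$$
\begin{aligned}
B&\le\frac{L^2}{\sqrt T}+\frac L{\sqrt T}+\frac6\theta+\frac2\theta+\frac{3L}\theta+\frac3{\sqrt T}+\frac6{\sqrt T}+\frac2{\sqrt T}\\
&=\frac{3L+8}\theta+\frac{L^2+L+11}{\sqrt T}.
\end{aligned}\tag{7}
$$

Suppose that $x_1=\dots=x_t=x_0$. All local iterates up to round $t$ lie within $K\eta L\le1/4$ of $x_0$, where $F_1'<0$. Hence every update of client 1 is positive, and every update of client 2 has the sign of $a$. The argument of the sign in Eq. (1) is a nonnegative combination of the client's updates, with positive weight on the latest one. Therefore $u_t^1=1$, $u_t^2=\operatorname{sign}(a)$, and

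$$
x_{t+1}=x_0+\gamma_1\Big(\frac{1+\operatorname{sign}(a)}2-\gamma_2x_0\Big).\tag{8}
$$

If the bracket vanishes, induction shows that the algorithm never leaves $x_0$.

### 5.2 Results

#### 5.2.1 Convergence vs. Data Heterogeneity

**Proposition 5.1.** *There is an instance satisfying Assumptions 4.1–4.3 on which $\Psi=1/4$ for all $T,K,\beta_1,\beta_2,\gamma_1,\gamma_2$ and all $0<\eta\le1/(4LK)$. For each fixed $\beta_2$, this instance has $\Psi>B$ once $T$ is large.*

*Proof.* Take $L=1$, $a=-1/2$ and $x_0=0$. The bracket in Eq. (8) vanishes, so $\Psi=|f'(0)|=1/4$. For fixed $\beta_2$, Eq. (7) gives $B\to0$. ∎

For example, $\beta_2=0.9$, $T=10^6$ and the parameters of Eq. (5) give $B\le0.123<0.25=\Psi$. Every hypothesis in the original statement holds here, and so does $|\gamma_2x_t|\le1$. Only $\beta_1\le\beta_2$ fails.

#### 5.2.2 Sharpness of the Momentum Range

**Proposition 5.2.** *For every $c>3$ and $\gamma_2>0$, there is an instance satisfying Assumptions 4.1–4.3 with the following property. Under Eq. (5) and $\beta_2=1-c/\sqrt T$, we have $|\gamma_2x_t|\le1$ and $\Psi>B$ for all large $T$.*

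*Proof.* Take $a=1$, $x_0=1/\gamma_2$ and $L=\max\{1,9/(c-3)\}$. The bracket in Eq. (8) vanishes, so $\gamma_2x_t=1$ and $\Psi=L$. Since $\theta=c$, Eq. (7) gives $\limsup_{T\to\infty}B\le(3L+8)/c<L$. ∎

#### 5.2.3 Limitation

These are worst-case examples, and they do not bear on the reported empirical performance of FedSMU. They show that corrections for heterogeneity and weight decay are needed in Theorem 4.7, but we do not claim that the terms of $R$ are optimal. Our statements about Lu et al. refer to the manuscript version in which Theorem 4.4 is proved in Appendix D. We have not compared it with the proceedings text.

## 6 Conclusion

Under the hypotheses of its original proof, the FedSMU bound follows from $\|\nabla f\|_1\le\sqrt dG$. The same argument covers the whole range $(1-\beta_2)\sqrt T\le3$, and no argument can increase that constant. The three standard assumptions alone do not make FedSMU converge. Theorem 4.7 and Remark 4.8 give further conditions under which it does.

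## References

- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.
- X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.
- X. Chen, C. Liang, D. Huang, et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- Y. Dong, H. Li, and Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724, 2024.
- W. Jiang and L. Zhang. Convergence analysis of the Lion optimizer in centralized and distributed settings. arXiv:2508.12327, 2025.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
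- B. Liu et al. Communication efficient distributed training with Distributed Lion. NeurIPS, 2024.
- X. Lu, H. Zhang, C. Li, et al. FedSMU: Communication-efficient and generalization-enhanced federated learning through symbolic model updates. ICML, PMLR 267:40903–40929, 2025.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- M. Smirnova and A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.
- T. Sun, Q. Wang, D. Li, and B. Wang. Momentum ensures convergence of SIGNSGD under weaker assumptions. ICML, 2023.
- Z. Tang and T.-H. Chang. FedLion: Faster adaptive federated optimization with fewer communication. arXiv:2402.09941, 2024.
- Z. Tang, Y. Wang, and T.-H. Chang. z-SignFedAvg: A unified stochastic sign-based compression for federated learning. AAAI, 2024.

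## A Proof of Theorem 4.7

*Proof.* By Eq. (2) and $\rho\le1$, every round satisfies $\|x_{t+1}-x_t\|\le2\gamma_1\sqrt d$.

**Unrolling the momentum.** Let $p_0=1-\beta_1$, and let $p_s=\beta_1(1-\beta_2)\beta_2^{s-1}$ for $s\ge1$. Summing geometric series gives

$$
\sum_{s\ge0}p_s=1,\qquad\sum_{s>r}p_s=\beta_1\beta_2^r,\qquad\sum_{s\ge0}sp_s\le\frac1{1-\beta_2},\qquad\sum_{s\ge0}p_s^2\le\kappa:=(1-\beta_1)^2+1-\beta_2.
$$

Fix $t$ and $i\in\mathcal N_t$. Let $t=t_0>t_1>\dots>t_r\ge1$ be the rounds in which client $i$ has been active so far, and put $t_s=1$ for $s>r$. Then $t-t_s\le s\tau_{\max}$ for every $s$. By Eq. (1), $u_t^i=\operatorname{sign}(-z_t^i)$, where

$$
z_t^i=\sum_{s=0}^r\sum_{k=0}^{K-1}\frac{p_s}K\nabla F_i(y^i_{t_s,k},\xi^i_{t_s,k}).
$$

**Bounding the error.** Since $x_1=x_0$, we have the identity

$$
\begin{aligned}
\nabla F_i(x_t)-z_t^i={}&\beta_1\beta_2^r\nabla F_i(x_0)+\sum_{s\ge0}p_s\big[\nabla F_i(x_t)-\nabla F_i(x_{t_s})\big]\\
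&+\sum_{s=0}^r\sum_{k=0}^{K-1}\frac{p_s}K\big[\nabla F_i(x_{t_s})-\nabla F_i(y^i_{t_s,k})\big]\\
&+\sum_{s=0}^r\sum_{k=0}^{K-1}\frac{p_s}K\big[\nabla F_i(y^i_{t_s,k})-\nabla F_i(y^i_{t_s,k},\xi^i_{t_s,k})\big].
\end{aligned}
$$

For the first two sums, use Assumption 4.1 with $\|x_t-x_{t_s}\|\le2\gamma_1\sqrt d\,s\tau_{\max}$ and $\|y^i_{t_s,k}-x_{t_s}\|\le k\eta G$. The last sum, read in chronological order, consists of martingale differences with deterministic weights. Its second moment is therefore at most $\sigma_l^2\kappa/K$. Hence

$$
\mathbb E\|\nabla F_i(x_t)-z_t^i\|\le\beta_2^r\|\nabla F_i(x_0)\|+\frac{2\sqrt dL\gamma_1\tau_{\max}}{1-\beta_2}+\frac{LG\eta(K-1)}2+\sigma_l\sqrt{\frac\kappa K}.\tag{9}
$$

**Descent.** All real numbers $v,z$ satisfy

$$v\operatorname{sign}(-z)\le-|v|+2|v-z|.$$

Indeed, the left side equals $-|v|$ if $vz>0$. Otherwise it is at most $|v|$, and $|v-z|\ge|v|$. Applying this in each coordinate gives

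$$
\langle\nabla f(x_t),u_t^i\rangle\le-\|\nabla f(x_t)\|_1+2\zeta+2\sqrt d\,\|\nabla F_i(x_t)-z_t^i\|.
$$

Also, $|\langle\nabla f(x_t),\gamma_2x_t\rangle|\le\rho\|\nabla f(x_t)\|_1$. Substituting both estimates into the smoothness inequality

$$f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),x_{t+1}-x_t\rangle+2dL\gamma_1^2$$

yields

$$
(1-\rho)\|\nabla f(x_t)\|_1\le\frac{f(x_t)-f(x_{t+1})}{\gamma_1}+2dL\gamma_1+2\zeta+\frac{2\sqrt d}n\sum_{i\in\mathcal N_t}\|\nabla F_i(x_t)-z_t^i\|.\tag{10}
$$

**Summation.** Take expectations in Eq. (10), insert Eq. (9), and average over $t$. Over the successive participations of a client, $r$ takes the values $0,1,2,\dots$ at most once each. Thus

$$
\sum_{t=1}^T\sum_{i\in\mathcal N_t}\beta_2^{r}\|\nabla F_i(x_0)\|\le\frac{G\phi}{1-\beta_2},
$$

and Eq. (6) follows. When $\gamma_1=1/(L\sqrt T)$, the first four terms on its right side are at most the first, second, third and eighth terms of $B$, respectively. ∎
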